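# Stability Regions and Stationary Regimes of Energy Harvesting Networks with Finite Batteries and Ergodic Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to its boundary, the stability region of a multi-hop energy harvesting network with given finite batteries. Data and energy arrivals need only be jointly stationary and ergodic, with finite means and positive mean harvests. Suppose first that each node sends at most one packet per slot, at a cost of one energy unit, and can store at least one unit. Then the region is a multicommodity flow polytope, and two local backpressure policies stabilize its whole interior without statistical knowledge. Outside the polytope, even a clairvoyant schedule is unstable. With an arbitrarily small Gaussian dither on the routing weights, the policies have a unique stationary regime throughout the interior, and every trajectory joins it in finite time. We then allow fading, interference and any finite set of power allocations. One centralized policy, which is not computationally efficient, has such a regime throughout the interior of the stability region of causal policies with the same batteries. These results correct and strengthen the stability theorem of Calvo-Fullana, Antón-Haro, Matamoros and Ribeiro.

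**Index Terms.** Energy harvesting, finite batteries, backpressure, stationary ergodic processes, coupling.

## I. Introduction

A node powered by energy harvesting (EH) loses whatever energy arrives when its battery is full. The traffic it can carry therefore depends on the battery size and on the timing of the harvest, as well as on the mean harvest. Batteries are fixed at deployment and the statistics are seldom known. It is thus natural to ask for policies that carry all sustainable traffic with the batteries at hand.

For a single node with a linear rate-power curve, spending energy greedily is throughput optimal [2]. Stability with finite batteries has also been characterized for two-node random access [3]. For multi-hop networks, the known guarantees are mostly asymptotic. Building on backpressure [4], Gatzianas, Georgiadis and Tassiulas [5] and Huang and Neely [6] approach the optimal utility as the batteries grow; see also [7]. In [6], inputs are independent and identically distributed (i.i.d.) or Markov. A gap $\epsilon$ is obtained with batteries of size $O(1/\epsilon)$, or $O(\log^2(1/\epsilon))$ under further conditions. A fixed battery can instead be treated as a controlled Markov state, for which [8], [9] give control policies, but this requires a Markov model.

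For stationary ergodic inputs, the model result is Loynes' theorem [10]: a subcritical single-server queue couples with a unique stationary regime. Bambos and Michailidis [11] treat parallel queues and feed-forward networks with ergodic modulation. For backpressure in general networks, laws of large numbers give sublinear queue growth [12]. The stronger bounds in [13], and recently in [14], impose conditions on how the environment loses memory. None of [10]–[14] involves batteries.

Our starting point is the work of Calvo-Fullana, Antón-Haro, Matamoros and Ribeiro [1], who introduced stochastic backpressure and stochastic soft backpressure with energy harvesting (SBP-EH and SSBP-EH). Their Proposition 1 and Corollary 8 assert energy causality and stability for ergodic inputs. They assume strictly feasible mean rates, bounded arrivals, a known bound on the optimal multipliers, and batteries above a threshold set by those bounds. This assertion does not account for overflow, and it fails in general.

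In Section II we replace the mean harvest by an effective rate, which gives the correct region. Section III modifies the two policies of [1]. In Section IV we prove that they stabilize the interior of this region for all batteries that hold at least one transmission. No bound on arrivals or multipliers is needed. With dithered weights we obtain the full conclusion of Loynes' theorem (Theorem 8). Section V extends that conclusion to fading, interference and finitely many power levels, by a centralized policy (Theorem 13). To our knowledge, neither result was known for multi-hop EH networks. Section VI gives closed-form examples, including a counterexample to the assertion of [1], and Section VII concludes.

The proofs use several established ideas: sample-path drift over frames [15], renovating events and coupling from the past [16], [17], perturbed Lyapunov functions [18], and learning by enumeration [19].

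## II. System Model

We use the network of [1]. A directed graph $(\mathcal N,\mathcal E)$ has $N$ nodes, and $\mathcal N_i$ is the set of out-neighbors of node $i$. There are finitely many flows, and flow $k$ has destination $d_k$. The queue vector $\mathbf q[t]$ has entries $q_i^k[t]$ for $i\ne d_k$. Every vector indexed in this way is extended by zero at $(d_k,k)$. We write $\|\cdot\|$ for the Euclidean norm.

In slot $t$, node $i$ receives $a_i^k[t]\in\mathbb Z_+$ new packets of flow $k$ and harvests $e_i[t]\in\mathbb R_+$ units of energy. Its battery has capacity $B_i$ and charge $b_i[t]\in[0,B_i]$.

**Standing assumptions.** The input $\omega[t]=(\mathbf a[t],\mathbf e[t])$, $t\in\mathbb Z$, is stationary and ergodic. Its means satisfy $a_i^k<\infty$ and $0<e_i<\infty$. The capacities satisfy $1\le B_i<\infty$, and we set $\bar B=\max_i\lceil B_i\rceil$.

Routing decisions $r_{ij}^k[t]\in\{0,1\}$ are *admissible* if

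$$
r_i[t]:=\sum_{j,k}r_{ij}^k[t]\le\min\{1,b_i[t]\},\qquad \sum_j r_{ij}^k[t]\le q_i^k[t]. \tag{1}
$$

The state $X[t]=(\mathbf q[t],\mathbf b[t])$ evolves by

$$
q_i^k[t+1]=q_i^k[t]+a_i^k[t]+\sum_j r_{ji}^k[t]-\sum_j r_{ij}^k[t],\quad i\ne d_k, \tag{2}
$$

$$
b_i[t+1]=\min\{B_i,\ b_i[t]-r_i[t]+e_i[t]\}. \tag{3}
$$

A policy may use *coins*, which are random variables i.i.d. over slots and independent of the input. Input and coins are then jointly ergodic. Below, a *stationary process* is a fixed measurable function of the time-shifted input and coins, so it is also ergodic. A *trajectory* is a run of the policy from some slot and state. All trajectories share the same input and coins. We complete all $\sigma$-fields, so that suprema over initial states are measurable.

In [1], stability means that the queues stay below a constant forever. No policy can achieve this if there are arbitrarily long stretches with arrivals and no harvest. We use the two notions of Loynes' theory instead.

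- A policy is *stable* if $\{\mathbf q[t]\}_{t\ge0}$ is tight for every initial state.
- An *attracting regime* is a stationary process $X^*[t]$ that obeys the dynamics, depends only on inputs and coins before $t$, and almost surely coincides with every trajectory from some finite slot on.

An attracting regime gives convergence of the law of $X[t]$ in total variation. It is also the only stationary solution. Indeed, for another solution $X'$, the probability that $X'[t]\neq X^*[t]$ is constant in $t$ and tends to zero.

### A. Effective Energy Rates

Call a node *saturated* if it transmits exactly when its charge is at least one.

**Lemma 1 (Battery Comparison).** *Consider two copies of a node with the same harvests and initial charges $b$ and $b'$. If the second is saturated, the first makes at most $\lceil [b-b']^+\rceil$ more transmissions than the second up to any time.*

*Proof.* Track $\Phi=\lceil[b-b']^+\rceil$ as the charges evolve. If only the second copy transmits, $\Phi$ rises by at most one. If only the first transmits, then $b\ge1>b'$, and $\Phi$ falls by one. If both or neither transmit, $\Phi$ is unchanged. The harvest map $x\mapsto\min\{B_i,x+e\}$ is nondecreasing and 1-Lipschitz, so it does not increase $\Phi$. Sum over slots and use $\Phi\ge0$. ∎

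Let $U_i[s,t)$ count the transmissions in $[s,t)$ of a saturated node that is empty at slot $s$. Lemma 1 gives $U_i[s,t)\ge U_i[s,l)+U_i[l,t)$ for $s\le l\le t$, and clearly $0\le U_i[s,t)\le t-s$. Kingman's superadditive ergodic theorem [20], applied in both time directions, yields almost surely

$$
\lim_{T\to\infty}\frac{U_i[0,T)}T=\lim_{T\to\infty}\frac{U_i[-T,0)}T=\mu_i:=\sup_T\frac{\mathbb E\,U_i[0,T)}T. \tag{4}
$$

We call $\mu_i$ the *effective rate*. For $\mathbf y\ge0$, let $\ell_i(\mathbf y)=\max_{j\in\mathcal N_i,k}[y_i^k-y_j^k]^+$, with value zero if $\mathcal N_i$ is empty. Define the *margin*

$$
\xi=\min_{\mathbf y\ge0,\ \|\mathbf y\|=1}\Big(\sum_i\mu_i\ell_i(\mathbf y)-\mathbf y^T\mathbf a\Big). \tag{5}
$$

Its sign does not change if $\mathbf y$ ranges over the simplex instead. By the minimax theorem, $\xi>0$ exactly when there are rates $r_{ij}^k\ge0$ with

$$
\sum_{j,k}r_{ij}^k\le\mu_i,\qquad a_i^k<\sum_j r_{ij}^k-\sum_j r_{ji}^k\quad(i\ne d_k). \tag{6}
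$$

Likewise, $\xi<0$ exactly when (6) is infeasible even with weak inequalities. The region of [1] has $\min\{1,e_i\}$ in place of $\mu_i$, and it is the limit of ours.

**Proposition 2 (Large Batteries).** *As $B_i\to\infty$, the rate $\mu_i$ increases to $\min\{1,e_i\}$.*

*Proof.* By Lemma 1, $U_i[0,T)$ is the largest possible number of transmissions from an empty battery. It therefore increases with $B_i$ to its value $U_i^\infty[0,T)$ for an infinite battery. Exchanging the suprema over $B_i$ and $T$ shows that $\mu_i$ increases to $\lim_T U_i^\infty[0,T)/T$. This limit is at most $\min\{1,e_i\}$.

Let $\tau$ be the last slot of $[0,T)$ in which the infinite-battery node is idle. Its charge is then below one, so

$$
U_i^\infty[0,T)\ge\sum_{t=0}^{\tau-1}e_i[t]+T-\tau-2\ge T\min\{1,e_i\}-o(T). \qquad ∎
$$

## III. Joint Routing and Scheduling Algorithm

We make three changes to the policies of [1]. Nodes use actual queue lengths in place of multipliers that are reset at a threshold. They test for available energy before transmitting. Finally, the weights may be dithered:

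$$
w_{ij}^k[t]=w_{ij}^k+\sigma\zeta_{ij}^k[t].
$$

Here the $w_{ij}^k$ are arbitrary constants, $\sigma\ge0$, and the $\zeta_{ij}^k[t]$ are independent standard normal coins.

**Algorithm 1** (node $i$, slot $t$).

1. Call $(j,k)$ *eligible* if $j\in\mathcal N_i$, $q_i^k[t]\ge1$ and $b_i[t]\ge1$. If no pair is eligible, idle.
2. For each eligible pair, compute the pressure
$$
H_{ij}^k[t]=w_{ij}^k[t]+q_i^k[t]-q_j^k[t]-(B_i-b_i[t]).
$$
3. Decide by one of the two rules below.

### A. Hard Rule

As in SBP-EH, serve the eligible pair of largest pressure if that pressure is positive, and idle otherwise. Ties are broken in a fixed order.

### B. Soft Rule

As in SSBP-EH and [21], serve each eligible pair with probability $\frac12[H_{ij}^k[t]-\nu_i[t]]^+$. Here $\nu_i[t]\ge0$ is the smallest number for which these probabilities sum to at most one. Idle with the remaining probability.

## IV. Causality and Stability Analysis

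We first show that either rule nearly maximizes the queue differential whenever energy is available. We then bound the network by a single-server queue, and finally couple its trajectories. Put

$$
D[t]=\|\mathbf a[t]\|_1+2N,\qquad \theta[t]=2\max_{i,j,k}|w_{ij}^k[t]|+\bar B+2,
$$

and $P_i(\mathbf x,t)=\sum_{j,k}r_{ij}^k[t](x_i^k-x_j^k)$. By (2), for every $\mathbf x$,

$$
\|\mathbf q[t+1]-\mathbf q[t]\|_1\le D[t], \tag{7}
$$

$$
\mathbf x^T(\mathbf q[t+1]-\mathbf q[t])=\mathbf x^T\mathbf a[t]-\sum_iP_i(\mathbf x,t). \tag{8}
$$

### A. Energy Causality

**Proposition 3 (Causality and Pressure).** *Algorithm 1 is admissible under either rule. Whenever $b_i[t]\ge1$,*

$$
P_i(\mathbf q[t],t)\ge\ell_i(\mathbf q[t])-\theta[t].
$$

*Proof.* Admissibility follows from Step 1. Assign pressure zero to idling, and let $H^{\max}\ge0$ be the largest pressure of any option. The hard rule attains $H^{\max}$.

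Under the soft rule, $H^{\max}\le\nu_i[t]+2$ because no probability exceeds one. A served pair has pressure above $\nu_i[t]$, and idling is possible only if $\nu_i[t]=0$. So the chosen option has pressure at least $H^{\max}-2$.

Let $\bar w=\max|w_{ij}^k[t]|$. A pair with positive queue differential is eligible, so $H^{\max}\ge\ell_i(\mathbf q[t])-\bar w-B_i$. The chosen pressure is at most $P_i(\mathbf q[t],t)+\bar w$. These bounds give the claim. ∎

### B. Queue Stability

Ergodicity gives no control of the drift conditionally on the current state. We therefore mark atypical slots without reference to the state, and charge them the worst possible growth. The next lemma holds for any policy satisfying (7) with a stationary integrable $D[t]$.

**Lemma 4 (Stationary Envelope).** *Let $\epsilon>0$ and $M\ge0$, and let $T(x)$ be nondecreasing with $T(x)=o(x)$. Suppose that a stationary process labels slots good or bad, with*

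$$
\mathbb E\big[(D[0]+\epsilon)\,\mathbb I\{0\text{ is bad}\}\big]<\epsilon. \tag{9}
$$

*Suppose that every trajectory splits into consecutive frames $[s,s')$ of length at most $T(\|\mathbf q[s]\|)$. Suppose also that each frame with $\|\mathbf q[s]\|\ge M$ that contains a good slot satisfies*

$$
\|\mathbf q[s']\|\le\|\mathbf q[s]\|-\epsilon(s'-s). \tag{10}
$$

*Then there are a finite stationary process $Z[t]$ and an integrable stationary process $Y[t]$ of negative mean with the following property. A trajectory started at $t_0$ satisfies $\|\mathbf q[t]\|\le Z[t]$ at every $t\ge t_0$ for which*

$$
\mathbf q[t_0]=0\quad\text{or}\quad\|\mathbf q[t_0]\|+\sum_{l=t_0}^{t-1}Y[l]\le0. \tag{11}
$$

*Proof.* Also label as bad all slots with $D[t]>C_0$, where $C_0$ is large enough to preserve (9). The hypothesis on frames remains true. Let $Y[t]=D[t]$ in bad slots and $Y[t]=-\epsilon$ in good slots. Then $\mathbb EY[0]<0$. Define

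$$
W[t_0]=\|\mathbf q[t_0]\|,\quad W[t+1]=\big[W[t]+Y[t]\big]^+,\quad G[t]=\|\mathbf q[t]\|-W[t].
$$

The gap $G$ does not increase in a bad slot, and increases by at most $C_0+\epsilon$ in a good slot. The process $W$ falls by at most $\epsilon$ per slot.

Consider a frame $[s,s')$. If $\|\mathbf q[s]\|\ge M$, then either all its slots are bad or (10) holds. In both cases $G[s']\le G[s]$. If $\|\mathbf q[s]\|<M$, then $G[s']\le M_1:=M+(C_0+\epsilon)T(M)$. Since $G[t_0]=0$, we have $G\le M_1$ at all frame boundaries.

Choose $M_2$ such that $(C_0+\epsilon)T(x)\le x/2+M_2$ for all $x\ge0$. Let $t$ lie in the frame starting at $s$, and put $x=\|\mathbf q[s]\|$. Then

$$
x\le M_1+W[t]+\epsilon T(x),\qquad \|\mathbf q[t]\|\le M_1+W[t]+(C_0+\epsilon)T(x).
$$

The first inequality gives $x/2\le M_1+M_2+W[t]$. The second then gives $\|\mathbf q[t]\|\le2(M_1+M_2+W[t])$.

Loynes' process $W^*[t]=\sup_{s\le t}\sum_{l=s}^{t-1}Y[l]$ is stationary, and finite by the ergodic theorem. Unrolling the recursion for $W$ shows that $W[t]\le W^*[t]$ under (11). Take $Z=2(M_1+M_2+W^*)$. ∎

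**Proposition 5 (Frame Descent).** *If $\xi>0$, Algorithm 1 satisfies the hypotheses of Lemma 4, for either rule and any $\sigma\ge0$.*

*Proof.* Set $\epsilon=\xi/4$, $\delta=\xi/(2N+2)$ and $C=\mathbb E(D[0]+\theta[0])+1$. Call an interval $[s,s+T)$ *typical* if, with sums taken over that interval,

$$
\Big\|\sum_t(\mathbf a[t]-\mathbf a)\Big\|\le\delta T,\qquad \sum_t(D[t]+\theta[t])\le CT,
$$

and $U_i[s,s+T)\ge(\mu_i-\delta)T$ for all $i$.

Almost surely, all sufficiently long intervals containing slot 0 are typical. To see this, split the interval at 0 and use the ergodic theorem, (4) and superadditivity. Call a slot bad if it lies in an atypical interval of length $T$. By dominated convergence we can fix $T$ so that (9) holds. Use frames of this constant length.

A frame $[s,s+T)$ containing a good slot is typical. Put $\mathbf x=\mathbf q[s]$, so that $\|\mathbf q[t]-\mathbf x\|_1\le CT$ throughout the frame. Replacing $\mathbf q[t]$ by $\mathbf x$ changes each of $P_i$ and $\ell_i$ by at most $CT$. Proposition 3 therefore gives

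$$
P_i(\mathbf x,t)\ge\ell_i(\mathbf x)-3CT\quad\text{whenever }b_i[t]\ge1. \tag{12}
$$

If $\ell_i(\mathbf x)>3CT$, then (12) forces node $i$ to be saturated during the frame. By Lemma 1, it transmits at least $U_i[s,s+T)$ times. If $\ell_i(\mathbf x)\le3CT$, the inequality in (12) also holds when $b_i[t]<1$, since $P_i=0$ then. In both cases,

$$
\sum_tP_i(\mathbf x,t)\ge U_i[s,s+T)\,\ell_i(\mathbf x)-3CT^2.
$$

Let $\boldsymbol\Delta=\mathbf q[s+T]-\mathbf x$. By (5), (8) and $\ell_i(\mathbf x)\le\|\mathbf x\|$,

$$
\mathbf x^T\boldsymbol\Delta\le-\big(\xi-(N+1)\delta\big)T\|\mathbf x\|+3NCT^2=-2\epsilon T\|\mathbf x\|+3NCT^2.
$$

Concavity of the square root gives

$$
\|\mathbf x+\boldsymbol\Delta\|\le\|\mathbf x\|+\frac{\mathbf x^T\boldsymbol\Delta}{\|\mathbf x\|}+\frac{\|\boldsymbol\Delta\|^2}{2\|\mathbf x\|}. \tag{13}
$$

Since $\|\boldsymbol\Delta\|\le CT$, inequality (10) holds with $M=(3NC+C^2/2)T/\epsilon$. ∎

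### C. Stationary Regime

Loynes' construction uses monotonicity in the initial state, which backpressure lacks. We use the coins to create renovating events [16], [17]. A *command* is an admissible rule for one slot that depends only on the current state and input.

**Lemma 6 (Coupling).** *Suppose that the conclusion of Lemma 4 holds, that $D[t]$ depends only on the input, and that a finite set of commands has these properties.*

*(C1) For each $R$ there is $\rho(R)>0$ such that, for each command, the coins of one slot force that command simultaneously in all states with $\|\mathbf q\|\le R$ with probability at least $\rho(R)$.*

*(C2) For each $R$ and almost every input, some finite string of commands, applied from slot 0, takes all states with $\|\mathbf q\|\le R$ to one common state.*

*Then the policy has an attracting regime.*

*Proof.* Let $\mathcal F_t$ be generated by the entire input and the coins before $t$. Choose $R$ with $\Pr\{Z[0]\le R\}>1/2$.

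Let $A_t$ be the event that a string as in (C2) exists from slot $t$, with its length and the sum of $D$ over its slots both at most $n$. This event depends only on the input. Fix $n$ with $\Pr(A_0)>1/2$. Then $A_t\cap\{Z[t]\le R\}$ has positive probability.

Let $J_t$ be the event that the policy merges, by slot $t+n$, all states that have $\|\mathbf q\|\le R$ at slot $t$. Along the string above, queue norms stay at most $R+n$. Hence (C1) gives

$$
\Pr(J_t\mid\mathcal F_t)\ge\rho_0:=\rho(R+n)^n\quad\text{on }A_t. \tag{14}
$$

The envelope $Z[t]$ may depend on future coins, so we apply (14) to adapted quantities below it.

*Construction.* Let $X^s$ be the trajectory started at slot $s$ with empty queues and batteries. The process $\hat Z[t]=\sup_{s\le t}\|\mathbf q^s[t]\|$ is stationary, $\mathcal F_t$-measurable and at most $Z[t]$. By (14), the event $J_t\cap\{\hat Z[t]\le R\}$ has positive probability. By ergodicity it occurs for arbitrarily negative $t$. When it occurs, all $X^s$ with $s\le t$ agree from slot $t+n$ on.

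Thus, for each $t$, the state $X^s[t]$ is the same for all sufficiently negative $s$. Call it $X^*[t]$. This process is stationary, obeys the dynamics, depends only on the past, and satisfies $\|\mathbf q^*[t]\|\le Z[t]$.

*Attraction.* Fix integers $t_0$ and $R_0$. Consider $X^*$ together with all trajectories started at $t_0$ with queue norm at most $R_0$. Let $Q[t]$ be the supremum of their queue norms, and let $J$ be the event that they all eventually merge.

The variable $Q[t]$ is $\mathcal F_t$-measurable. Since $Y$ has negative mean, (11) gives $Q[t]\le Z[t]$ for all large $t$. By ergodicity, $A_t\cap\{Q[t]\le R\}$ then occurs infinitely often. At those times $\Pr(J\mid\mathcal F_t)\ge\rho_0$. Lévy's zero-one law states that $\Pr(J\mid\mathcal F_t)\to\mathbb I_J$ almost surely, so $\Pr(J)=1$. Intersect over all $t_0$ and $R_0$. ∎

**Lemma 7 (Synchronization).** *If $\xi>0$ and $\sigma>0$, Algorithm 1 satisfies (C1) and (C2) under either rule.*

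*Proof.* Under command $(i,j,k)$, node $i$ serves $(j,k)$ if that pair is eligible, and nothing else is sent. One further command makes all nodes idle.

Suppose that $\|\mathbf q\|\le R$. With positive probability, $w_{ij}^k[t]\ge R+\bar B+2$ and all other weights are below $-R$. The chosen pair then has pressure at least 2 if it is eligible, and all other pressures are negative. Both rules execute the command. Taking all weights below $-R$ forces idling. This proves (C1).

For (C2), fix a flow $k$ and a nonempty set $\mathcal S\subseteq\mathcal N\setminus\{d_k\}$. In (5), take $\mathbf y$ proportional to the indicator of $\mathcal S\times\{k\}$. Since $\xi>0$, some $i\in\mathcal S$ has both a neighbor $j\notin\mathcal S$ and $\mu_i>a_i^k$. Starting from $\mathcal S=\mathcal N\setminus\{d_k\}$, remove such nodes one at a time. We treat the nodes in the reverse order of removal, running one copy of the network from each initial state.

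To treat node $i$, simulate a saturated node that is empty at the start of this stage. Issue $(i,j,k)$ when the simulated node transmits, and idle otherwise. By monotonicity of (3), node $i$ has at least the simulated charge in every copy. Hence all copies obey

$$
q_i^k[t+1]=\big[q_i^k[t]-c[t]\big]^++a_i^k[t] \tag{15}
$$

with the same service sequence $c[t]$. Its long-run average exceeds $a_i^k$. This holds almost surely for all starting slots at once.

The copies have bounded queues at the start of the stage, and (15) preserves their order. The largest must satisfy $q_i^k[t]\le c[t]$ at some finite time, since otherwise it would become negative. After that slot all copies agree in this coordinate, and we end the stage.

Later stages send no packet of flow $k$ to or from node $i$, so the agreement persists. Treat every flow in this way. Then idle until each node has harvested $B_i$ units, which takes finite time because $e_i>0$. All queues now agree and all batteries are full. ∎

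**Theorem 8 (Stability Region and Stationary Regime).** *Under the standing assumptions, the following hold.*

1. *If $\xi>0$, Algorithm 1 is stable for either rule and any $\sigma\ge0$. Almost surely, every trajectory eventually satisfies $\|\mathbf q[t]\|\le Z[t]$, for one finite stationary process $Z$.*
2. *If $\xi>0$ and $\sigma>0$, Algorithm 1 has an attracting regime for either rule.*
3. *If $\xi<0$, then almost surely every admissible sequence of decisions, even one chosen with knowledge of the future, satisfies $\liminf_t\|\mathbf q[t]\|/t\ge-\xi$.*

*Proof.* Lemma 4 and Proposition 5 give the envelope. They also give

$$
\Pr\{\|\mathbf q[t]\|>x\}\le\Pr\{Z[0]>x\}+\Pr\Big\{\|\mathbf q[0]\|+\sum_{l=0}^{t-1}Y[l]>0\Big\}.
$$

The last term tends to zero, which proves tightness. Part 2 follows from Lemmas 6 and 7.

For part 3, let $\mathbf y$ attain (5). By (8) and Lemma 1,

$$
\|\mathbf q[t]\|\ge\mathbf y^T\mathbf q[t]\ge\sum_{l=0}^{t-1}\mathbf y^T\mathbf a[l]-\sum_i\ell_i(\mathbf y)\big(U_i[0,t)+\bar B\big).
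$$

Divide by $t$ and use (4). ∎

For i.i.d. inputs we also obtain an explicit bound, using a perturbed Lyapunov function as in [18].

**Proposition 9 (Mean Backlog).** *Suppose that $\xi>0$, that the input is i.i.d. over slots, and that arrivals have finite second moments. Then, under Algorithm 1,*

$$
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\|\mathbf q[t]\|\le\frac{C_1}{\xi},\qquad C_1=\mathbb E\Big[\tfrac12D[0]^2+N\bar B\,D[0]+N\theta[0]\Big].
$$

*Proof.* Applying Lemma 1 to consecutive blocks of length $T$ gives $T\mu_i\le\mathbb EU_i[0,T)+\bar B$. Let $U_i^b$ be the saturated count from initial charge $b$, and put

$$
v_i(b)=\limsup_{T\to\infty}\big(\mathbb EU_i^b[0,T)-T\mu_i\big).
$$

By Lemma 1 and (4), the expression in parentheses is nondecreasing in $b$ and lies in $[-\bar B,\bar B]$. The same holds for $v_i$. Conditioning on the first harvest and applying the reverse Fatou lemma gives

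$$
v_i(b)\le\mathbb I\{b\ge1\}-\mu_i+\mathbb E\,v_i(b^+),
$$

where $b^+$ is the next charge of a saturated node. The actual next charge is at least $b^+$. Hence

$$
\mathbb E\big[v_i(b_i[t+1])-v_i(b_i[t])\mid X[t]\big]\ge\mu_i-\mathbb I\{b_i[t]\ge1\}. \tag{16}
$$

Let $V=\frac12\|\mathbf q\|^2-\sum_i\ell_i(\mathbf q)v_i(b_i)$, which is bounded below. In one slot, $\ell_i$ changes by at most $D[t]$. Combine (7), (8), (16) and Proposition 3. The indicator terms cancel, leaving

$$
\mathbb E\big[V[t+1]-V[t]\mid X[t]\big]\le\mathbf q[t]^T\mathbf a-\sum_i\mu_i\ell_i(\mathbf q[t])+C_1\le-\xi\|\mathbf q[t]\|+C_1.
$$

Take expectations and sum over $t$. ∎

**Remark 10.** Part 2 of Theorem 8 needs some randomization. Let a source with constant harvest 1 receive a packet in every second slot, with uniformly random phase. Let it reach the destination through two parallel relays, each with constant harvest $1/3$. With unit batteries, (6) is feasible. Without coins, an attracting regime would have period two. Each relay would then send either nothing or at least $1/2$ packet per slot, and it cannot afford the latter.

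## V. Fading, Interference and Unequal Energy Costs

With fading, spending energy at once can lose throughput. Take a unit battery, i.i.d. Bernoulli$(1/4)$ harvests, and an independent i.i.d. link that carries one or three packets per unit of energy with equal probability. A saturated node has throughput $1/2$. A node that waits for the better channel is charged a fraction $2/5$ of the time and has throughput $3/5$. A policy must therefore learn when to spend.

### A. Model

We keep the standing assumptions, but the input $\omega[t]$ may now contain further real coordinates, such as channel gains. After seeing $\omega[t]$, a controller selects an action $\alpha$ from a finite set.

The action costs node $i$ the energy $p_i(\alpha)$, which replaces $r_i[t]$ in (3). This cost may include reception energy. Units are chosen so that nonzero costs are at least one. The action is *affordable* if $p_i(\alpha)\le b_i[t]$ for all $i$.

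The action lets link $(i,j)$ carry up to $c_{ij}(\alpha,\omega[t])\in\{0,\dots,c_{\max}\}$ queued packets. These are arbitrary Borel functions, so they can describe interference. The controller knows the functions $p_i$ and $c_{ij}$. There is an idle action with zero costs and rates. Put $\Gamma=|\mathcal E|c_{\max}$, so that (7) holds with $D[t]=\|\mathbf a[t]\|_1+2\Gamma$.

A policy is *causal* if its decision at slot $t$ depends only on the initial state, on $\omega[0],\dots,\omega[t]$, and on independent randomness.

A *plan* $\pi$ of length $L$ consists of Borel maps that propose an action in each slot $l<L$ from $\omega[0],\dots,\omega[l]$. It is run from empty batteries, with unaffordable proposals replaced by idling. Let $\bar{\mathbf c}^\pi$ be its expected link-rate vector, averaged over the $L$ slots. Let $\boldsymbol\ell(\mathbf y)$ have entries $\ell_{ij}(\mathbf y)=\max_k[y_i^k-y_j^k]^+$, and define

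$$
\xi_{\rm c}=\min_{\mathbf y\ge0,\ \|\mathbf y\|=1}\Big(\sup_\pi\boldsymbol\ell(\mathbf y)^T\bar{\mathbf c}^\pi-\mathbf y^T\mathbf a\Big). \tag{17}
$$

The supremum is over plans of all lengths. The minimum exists because the expression is Lipschitz in $\mathbf y$.

**Lemma 11 (Skipped Actions).** *Let a sequence of actions be affordable from some initial charges. Attempt it from any other initial charges, with the same harvests, and idle whenever an action is unaffordable. Then at most $N\bar B$ actions are skipped.*

*Proof.* Let $\mathbf b$ and $\mathbf b'$ be the charges in the first and second runs. Put $\Phi=\sum_i\lceil[b_i-b_i']^+\rceil\le N\bar B$. Harvests and common actions do not increase $\Phi$. At a skipped action, no term increases and some node has $b_i'<p_i(\alpha)\le b_i$. Since $p_i(\alpha)\ge1$, the term of that node falls by at least one. ∎

### B. Algorithm

A *schedule* is a stationary process of actions that is affordable from full batteries, starting at any slot.

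**Lemma 12 (Universal List).** *There is a list of schedules $\alpha^1,\alpha^2,\dots$, independent of the input law, with these properties. The action $\alpha^n[t]$ depends only on inputs and coins in $[t-n,t]$. Every listed schedule appears infinitely often. For every stationary input law, each $\bar{\mathbf c}^\pi$ is in the closure of the vectors $\bar{\mathbf c}^n=\mathbb E\,\mathbf c(\alpha^n[0],\omega[0])$.*

*Proof.* Call a plan *simple* if the level sets of its maps lie in the algebra generated by rational boxes. There are countably many simple plans. This algebra generates the Borel sets, so any plan agrees with some simple plan with probability arbitrarily close to one. Rates are bounded, so it suffices to approximate simple plans.

Take a simple plan of length $L$ and positive integers $m,m'$. Using one uniform coin per slot, mark slots independently with probability $1/m$. From each mark, run the plan repeatedly, each time on fresh empty virtual batteries. Idle after $m'$ runs, and restart whenever a new mark occurs.

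The resulting actions are stationary and have memory at most $m'L$. Real batteries that start full always dominate the virtual ones, so this is a schedule. The time since the last mark is geometric and independent of the input. Its residue modulo $L$ tends to the uniform law as $m\to\infty$. Hence the mean rate tends to $\bar{\mathbf c}^\pi$ when first $m'\to\infty$ and then $m\to\infty$.

List these schedules and the idle schedule, each infinitely often. Replace any entry whose memory exceeds its position by the idle schedule. ∎

For an interval $I$, define the score of schedule $n$ and its mean by

$$
\hat g_n(\mathbf y,I)=\frac1{|I|}\sum_{t\in I}\Big(\boldsymbol\ell(\mathbf y)^T\mathbf c(\alpha^n[t],\omega[t])-\mathbf y^T\mathbf a[t]\Big),\qquad g_n(\mathbf y)=\boldsymbol\ell(\mathbf y)^T\bar{\mathbf c}^n-\mathbf y^T\mathbf a.
$$

Scores on past intervals can be computed from recorded inputs and coins.

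A command now consists of an action and an assignment of each link to one flow or to none. An unaffordable action is replaced by idling. Each assigned link carries as many packets of its flow as possible, with links served in a fixed order.

**Algorithm 2** (frame starting at slot $s$).

1. Set $\mathbf x=\mathbf q[s]$, $T=\lceil\sqrt{1+\|\mathbf x\|}\,\rceil$ and $\mathbf y=\mathbf x/\|\mathbf x\|$, with $\mathbf y=0$ if $\mathbf x=0$.
2. Assign each link to a flow maximizing $y_i^k-y_j^k$ if the maximum is positive, and to none otherwise.
3. Find the smallest $n\le T$ with $\hat g_n(\mathbf y,[s-T,s))\ge1/n$. If there is none, or fewer than $2T$ slots have been recorded, use the idle schedule.
4. Follow the selected schedule for $T$ slots, skipping unaffordable actions.
5. In each slot, first draw a unit exponential coin $\kappa[t]$. If $\kappa[t]>\|\mathbf q[t]\|$, execute a uniformly random command instead and end the frame.

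Step 3 selects the first adequate schedule, rather than the best one. This confines the analysis to finitely many schedules, although ergodic averages need not converge uniformly over the list.

The state now includes the data of the current frame. The stationary regime below follows the algorithm with the whole past recorded.

### C. Queue Stability

**Theorem 13 (General Networks).** *Consider the model of this section under the standing assumptions. If $\xi_{\rm c}>0$, Algorithm 2 has an attracting regime and is therefore stable. If $\xi_{\rm c}<0$, every causal policy is unstable and satisfies $\liminf_t\mathbb E\|\mathbf q[t]\|/t\ge-\xi_{\rm c}$.*

*Proof.* Let $\xi_{\rm c}>0$. Assume at first that the whole past is recorded.

*Good slots.* By Lemma 12, for each unit vector $\mathbf y\ge0$ there are infinitely many $n$ with $g_n(\mathbf y)>\xi_{\rm c}/2$. Thus the open sets $\{\mathbf y:g_n(\mathbf y)>2/n\}$ cover these unit vectors. By compactness, the sets with $n\le n_0$ suffice, for some $n_0$.

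Put $\epsilon=1/(4n_0)$ and $C=\mathbb E(D[0]+\kappa[0])+1$. Call an interval $I$ typical if $\sum_{t\in I}(D[t]+\kappa[t])\le C|I|$ and

$$
|\hat g_n(\mathbf y,I)-g_n(\mathbf y)|\le\epsilon\quad\text{for all }n\le n_0\text{ and all unit }\mathbf y\ge0.
$$

These conditions hold once finitely many time averages are close to their means.

Call slot $t$ bad if $t\in[s,s+T)$ for some $s$ and some $T\ge T_0$ such that $[s-T,s)$ or $[s,s+T)$ is atypical. For $t=0$, both intervals have length $T$ and lie in $[-2T,T]$. By the ergodic theorem in both directions, almost surely all such intervals are typical once $T$ is large. We can therefore fix $T_0\ge n_0$ so that (9) holds.

*Descent.* Consider a frame that contains a good slot, with $\|\mathbf x\|$ large enough that $T\ge T_0$ and $\|\mathbf x\|>2CT$. Both $[s-T,s)$ and $[s,s+T)$ are typical. Throughout the latter, $\kappa[t]\le CT<\|\mathbf q[t]\|$, so Step 5 does not interrupt the frame.

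Some index at most $n_0$ passes the test in Step 3. The selected index therefore satisfies $n\le n_0$. Typicality of the two intervals gives

$$
\hat g_n(\mathbf y,[s,s+T))\ge1/n-2\epsilon\ge2\epsilon.
$$

The weighted service actually delivered can fall short of the scheduled amount in two ways. First, skipped actions cost at most $N\bar B\,\Gamma$, by Lemma 11. Second, a link $(i,j)$ assigned to flow $k$ may lack packets. This requires $q_i^k[t]<\Gamma$, and then

$$
\ell_{ij}(\mathbf y)\le y_i^k\le(\Gamma+CT)/\|\mathbf x\|.
$$

Using (8) and (13), we obtain

$$
\|\mathbf q[s+T]\|\le\|\mathbf x\|-2\epsilon T+N\bar B\,\Gamma+\frac{T\Gamma(\Gamma+CT)+C^2T^2/2}{\|\mathbf x\|}.
$$

The last two terms stay bounded as $\|\mathbf x\|\to\infty$, while $T\to\infty$. Hence (10) holds above a deterministic threshold $M$, and Lemma 4 applies.

*Coupling.* Step 5 gives (C1). For (C2), take $\mathbf y$ proportional to the indicator of $\mathcal S\times\{k\}$, as in Lemma 7. Some schedule has $g_n(\mathbf y)>0$, so some $i\in\mathcal S$ satisfies $\sum_{j\notin\mathcal S}\bar c_{ij}^n>a_i^k$. Remove such nodes one at a time, and treat them in reverse order.

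To treat node $i$, idle until the batteries are full in all copies. Then issue the actions of schedule $n$, generated with an independent copy of the marking coins. Assign flow $k$ to the links from $i$ to nodes outside $\mathcal S$, and leave all other links unassigned. Every action is affordable. Thus (15) holds with a common service sequence whose long-run average exceeds $a_i^k$.

As in Lemma 7, this coordinate merges in finite time and stays merged. Finish by filling the batteries. The last command ends the current frame in every copy, so the complete states agree. By Fubini's theorem, such a string exists for almost every input. Lemma 6 now gives an attracting regime.

*Start-up.* Suppose that recording begins at slot 0. By (7), $\|\mathbf q[s]\|=O(s)$ almost surely, so $2T\le s$ at all sufficiently late frame starts. From then on, the run is a trajectory of the policy with the whole past recorded. Lemma 6 covers all starting slots and states simultaneously, so this run also joins the regime.

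*Converse.* Let $\xi_{\rm c}<0$ and let $\mathbf y$ attain (17). Fix a causal policy, its initial state and its randomness. Its first $t$ actions are then the proposals of a plan. By Lemma 11, running this plan from empty batteries skips at most $N\bar B$ actions.

The expected service offered by the policy, weighted by $\boldsymbol\ell(\mathbf y)$, is therefore at most $t(\mathbf y^T\mathbf a+\xi_{\rm c})+N\bar B\,\Gamma$. Averaging over the randomness and using (8),

$$
\mathbb E\|\mathbf q[t]\|\ge\mathbb E\,\mathbf y^T\mathbf q[t]\ge-\xi_{\rm c}t-N\bar B\,\Gamma.
$$

By (7), the variables $\|\mathbf q[t]\|/t$ are uniformly integrable. Tightness would force their means to zero, so the policy is unstable. ∎

## VI. Numerical Results

We evaluate (4) in closed form for three i.i.d. harvests of mean one and an integer capacity $B\le50$.

A constant harvest gives $\mu=1$. If the harvest is 0 or 2 with equal probability, the charge remaining after transmission is a symmetric reflected walk on $\{0,\dots,B-1\}$ with uniform stationary law. The node idles in the next slot exactly when this charge and the harvest are both zero. Hence $\mu=1-1/(2B)$.

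If the harvest is 50 with probability $0.02$ and zero otherwise, a saturated node transmits exactly when a harvest occurred in the preceding $B$ slots. Hence $\mu=1-0.98^B$.

| Harvest | $B=1$ | $B=2$ | $B=5$ | $B=15$ |
|---|---|---|---|---|
| Constant | 1 | 1 | 1 | 1 |
| 0 or 2 | 0.500 | 0.750 | 0.900 | 0.967 |
| 0 or 50 | 0.020 | 0.040 | 0.096 | 0.261 |

The mean-rate condition of [1] assigns capacity one to every entry. The last row gives a counterexample to its sufficiency.

Take one link with that harvest and Bernoulli$(0.35)$ arrivals. Use $B=15$, zero weights and the multiplier bound $\bar\gamma=10$, as in the simulations of [1]. The rate $r=1/2$ is strictly feasible for the mean-rate problem. The optimal queue multiplier is 0 for the linear objective and 0.7 for the quadratic one, so it is below $\bar\gamma$. The battery requirement of [1] reads $B\ge12$.

Thus the hypotheses of Proposition 1 and Corollary 8 of [1] hold. Yet $\xi=1-0.98^{15}-0.35<-0.088$. By Theorem 8, the queue grows linearly under every admissible policy.

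## VII. Conclusions

For unit-cost transmissions and stationary ergodic inputs, a finite battery affects the stability region only through its effective rate. Local backpressure stabilizes the interior of that region, and dithering its weights gives a unique stationary regime reached in finite time. With fading, interference and finitely many actions, a centralized policy obtains the same conclusion in the interior of the causal stability region. We have not treated the boundary of either region, the speed of coupling, or utility maximization. An efficient distributed counterpart of Algorithm 2 remains open.
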